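\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Sample Complexity of Gap-based\\ Best Arm Identification under Reward Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits fixed-confidence best arm identification in $K$-armed sub-Gaussian bandits whose rewards are corrupted with probability $\eps<1/2$. The main theorem of Mukherjee, Tajer, Chen and Das (2021) bounds the expected number of samples of their gap-based algorithm, asymptotically, by $\max\{8K/\eps^2,64\beta H\}\log(1/\delta)$, where $H$ is the problem complexity and $\beta>1$ is a parameter. We give a short, self-contained proof of this bound, with smaller constants. It rests on one random sample size, not depending on $\delta$, beyond which every trimmed mean stays within its uncertainty interval. One correction is unavoidable: the theorem is false at the trimming level $\eps/2$ of the original analysis. We prove it at every trimming level in $(\eps,1/2)$, with an explicit uncertainty. The same random variable gives the $\delta$-PAC guarantee under a condition on the initial exploration, and counterexamples show why the corrections are needed.
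\end{abstract}

\section{Introduction}

\textbf{Overview.} In \emph{contaminated best arm identification} (CBAI), a learner samples $K$ arms in order to find the one with the largest mean, while an adversary overwrites each reward with probability $\eps$. The learner may err with probability $\delta$ and should use few samples. Mukherjee, Tajer, Chen and Das~\cite{MTCD} proposed a gap-based algorithm for this problem, G-CBAI, which estimates the means by $\alpha$-trimmed means. Their main result \cite[Theorem~4.3]{MTCD} asserts that, for $0<\eps<1/2$, its stopping time $\tau$ obeys
\begin{equation}\label{eq:target}
\limsup_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}\;\le\;\max\Big\{\frac{8K}{\eps^2},\;64\beta H\Big\}\ .
\end{equation}

Their argument \cite[Appendices~B--D]{MTCD} bounds the estimation error by a bias plus a confidence width that depends on $\delta$ and on time. It uses the resilience of sub-Gaussian laws, a partition of the sample into several classes, a confidence event, a separate tail bound for the time at which the empirical best arm settles, a limiting argument in $\delta$, and an inversion lemma from~\cite{GK}.

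None of these steps is needed. The algorithm begins by pulling every arm at least on the order of $\alpha^{-2}\log(1/\delta)$ times. By then the random fluctuation of an estimate is $O(\sigma\alpha)$, whereas the allowance for bias is of order $\sigma\alpha\sqrt{\log(1/\alpha)}$. It is therefore enough to work with an error bound of \emph{fixed} width. The sample size beyond which such a bound holds does not involve $\delta$, so $\tau$ can be bounded on every sample path and the bound can simply be averaged. Our contributions are as follows.
\begin{itemize}[leftmargin=5mm]
\item We prove \eqref{eq:target} for all $0<\eps<\alpha<1/2$ (Theorem~\ref{thm:SC}). The whole proof, including the concentration of the estimator, is in Appendices~\ref{app:con} and~\ref{app:SC}. Its only outside tools are Hoeffding's lemma and Ville's inequality.
\item We deduce the $\delta$-PAC guarantee from the same lemma in three lines (Theorem~\ref{thm:PAC}). Both results allow the adversary to choose the corrupted values with knowledge of all rewards, whereas \cite{MTCD} treats an oblivious adversary.
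\item We show that the original statements cannot be kept verbatim (Section~\ref{sec:counter}). With $\alpha=\eps/2$, the value used in~\cite{MTCD}, the left side of \eqref{eq:target} can be infinite. Moreover, for $\eps\ge0.46$ no procedure is $\delta$-PAC and also satisfies \eqref{eq:target}. We obtain the two properties together for $\eps<3/8$, and with a different first term for all larger $\eps$ (Corollary~\ref{cor:both}).
\end{itemize}

\noindent\textbf{Related Literature.} Our proof draws on two lines of work: fixed-confidence identification and estimation under contamination. In the first, the comparison of an empirical best arm with its most ambiguous rival is the principle behind LUCB~\cite{LUCB}, UGapE~\cite{UGapE} and LinGapE~\cite{LinGapE}. Bounding the number of pulls of an arm by examining its last pull is taken from \cite{UGapE,LinGapE}, and is also done in~\cite{MTCD}. Forced exploration at rate $\sqrt t$ is used in~\cite{GK}. Integrable random times after which the estimates remain accurate go back to Chernoff~\cite{Chernoff} and appear, for instance, in~\cite{QKR}. The study in~\cite{MTCD} has such a time for the identity of the empirical best arm, but controls the estimated gaps through a $\delta$-dependent event.

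In the second line, Huber's model~\cite{Huber} was brought to best arm identification in~\cite{ABM}, which introduced the partially identifiable formulation and compared arms by their medians. Trimmed means were applied to contaminated bandits in~\cite{NT}, where the trimming level is at least $\eps$ and the bias bound grows with the horizon. That a trimmed mean can attain the rate $\sigma\eps\sqrt{\log(1/\eps)}$ is known~\cite{LM}. The comparison of clean and contaminated order statistics that we use is \cite[Proposition~3.3.2]{OOR}; that study also notes that the estimator breaks down when too few points are trimmed. It goes on to condition on order statistics and apply Bernstein's inequality at a fixed sample size. We instead bound a sum of top order statistics by thresholding, the device underlying the variational formula of~\cite{RU}. This leaves ordinary random walks, to which Ville's inequality applies. That inequality was used under contamination, for a different estimator, in~\cite{WR}. Thus the ingredients are known, and what we add is their combination around a single fixed-width estimate. We are not aware of another proof, or an earlier correction, of \eqref{eq:target}.

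\section{Contaminated best arm identification}\label{sec:model}

\textbf{Setting.} There are $K\ge2$ arms, indexed by $[K]\triangleq\{1,\dots,K\}$. As is customary \cite[Section~4.6]{LS}, we index the randomness by pulls, so that the runs for all $\delta$ live on one probability space. The $n$-th pull of arm $i$ has a clean reward $X_{i,n}$ and a coin $D_{i,n}\in\{0,1\}$. For each $i$, the pairs $(X_{i,n},D_{i,n})_{n\ge1}$ are i.i.d., with $\E[X_{i,n}]=\mu_i$ and
\[
\P(D_{i,n}=1)\le\eps\ ,\qquad \E\big[e^{\lambda(X_{i,n}-\mu_i)}\big]\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb R\ .
\]
The learner observes $Y_{i,n}=X_{i,n}$ if $D_{i,n}=0$. Otherwise $Y_{i,n}$ is a real number chosen by the adversary, on which we impose no restriction. The oblivious adversary of~\cite{MTCD} is a special case.

\medskip
\noindent\textbf{Partial identifiability.} Let $a^\star$ and $b^\star$ be the arms with the largest and second largest means. Under contamination a mean can only be learned up to an uncertainty $U$, and success is defined accordingly.

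\begin{definition}[$\delta$-PAC \cite{ABM,MTCD}]
A procedure that stops at an almost surely finite time $\tau$ and returns arm $\hat a_\tau$ is $\delta$-PAC if $\P(\mu_{\hat a_\tau}+U<\mu_{a^\star}-U)\le\delta$ on every instance satisfying the assumptions below.
\end{definition}

In~\cite{MTCD}, $U$ is the bias bound of the estimator, specified as $O(\sigma\eps\sqrt{\log(1/\eps)})$. At trimming level $\alpha$ we use the explicit value
\begin{equation}\label{eq:U}
U\;\triangleq\;\frac{\sigma\alpha}{1-2\alpha}\Big(3+4\sqrt{\log(1/\alpha)}\Big)\ .
\end{equation}
This has the stated order as $\eps\to0$ whenever $\alpha$ is a fixed multiple of $\eps$. For example, $\alpha=4\eps/3$ gives $U\le28\sigma\eps\sqrt{\log(1/\eps)}$ for all $\eps\le1/4$. Our results remain true for any larger, possibly arm-dependent, uncertainties. Some divergence of $U$ as $\eps\to1/2$ is inevitable, because two laws at total variation distance at most $\eps/(1-\eps)$ can be contaminated into the same law.

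\medskip
\noindent\textbf{Key assumptions.} We keep the two assumptions of~\cite{MTCD}.
\begin{itemize}
\item[(i)] The gap $\Delta_i\triangleq(\mu_{a^\star}-U)-(\mu_i+U)$ is positive for every $i\ne a^\star$.
\item[(ii)] The bound $\eps\in(0,1/2)$ is known to the learner, as is $\sigma>0$.
\end{itemize}

\section{The gap-based algorithm}\label{sec:algo}

This section recalls the rules of G-CBAI from~\cite{MTCD}. The parameters are a trimming level $\alpha\in(0,1/2)$, an exponent $\beta>1$, and an integer $T\ge1$, the number of initial pulls per arm. The choice in~\cite{MTCD}, rounded up, is
\begin{equation}\label{eq:Torig}
T(\alpha,\delta)\;\triangleq\;\Big\lceil\frac{2}{\alpha^2}\log\frac1\delta\Big\rceil\ .
\end{equation}

\noindent\textbf{Estimator.} Let $N_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. With $n=N_i(t)$ and $k=\lfloor\alpha n\rfloor$, the estimate $\hat\mu_i(t)$ is the average of the $n-2k$ observations of arm $i$ that remain when the $k$ smallest and the $k$ largest are discarded. Its confidence width is
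\begin{equation}\label{eq:width}
r_i(t)\;\triangleq\;\frac{\sigma}{1-\eps}\sqrt{\frac{2\ell(t)}{N_i(t)}}\ ,\qquad
\ell(t)\;\triangleq\;\log\frac{(K-1)Ct^\beta}{\delta}\ ,\qquad C\;\triangleq\;1+\frac1{\beta-1}\ .
\end{equation}

\noindent\textit{Arm selection rule.} For $t\ge K$, let $\hat a_t$ maximize $\hat\mu_i(t)$, and let $j_t$ maximize $\hat\mu_i(t)+r_i(t)$ over $i\ne\hat a_t$.\footnote{We take $j_t$ from Algorithm~1 of~\cite{MTCD} and $C$ from its Appendix~C. The main text there has the misprints $\arg\min$ and $1-\beta$.} Ties are broken arbitrarily. After $t\ge0$ rounds, the next arm is chosen as follows.
\begin{itemize}[leftmargin=5mm]
\item \emph{Forced exploration.} If $\min_iN_i(t)\le\max\{\sqrt t,T\}$, pull an arm with the fewest pulls.
\item \emph{Exploitation.} Otherwise, pull whichever of $\hat a_t$ and $j_t$ has the larger width.
\end{itemize}
In particular, the first $KT$ rounds give each arm exactly $T$ pulls.

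\medskip
\noindent\textit{Stopping rule.} Define the overlap $B_t\triangleq\hat\mu_{j_t}(t)+r_{j_t}(t)-\hat\mu_{\hat a_t}(t)+r_{\hat a_t}(t)$. The algorithm returns $\hat a_\tau$ at time
\begin{equation}\label{eq:stop}
\tau\;\triangleq\;\max\big\{KT,\ \inf\{t\ge K:B_t\le0\}\big\}\ .
\end{equation}

\section{Performance guarantees}\label{sec:results}

Throughout this section, $0<\eps<\alpha<1/2$. The problem complexity is the one defined in~\cite{MTCD}:
\[
H\;\triangleq\;\sum_{i\in[K]}H_i\ ,\qquad H_i\;\triangleq\;\frac{2\sigma^2}{\max\{\Delta_i,\Delta_{b^\star}\}^2}\ .
\]
All the probability in the analysis is contained in the following lemma.

\begin{lemma}[Estimator concentration]\label{lem:con}
There is a random integer $L\ge1$, determined by the clean rewards and the coins and not depending on $\delta$, such that $|\hat\mu_i(t)-\mu_i|\le U$ whenever $N_i(t)\ge L$, and
\[
\P(L>m)\;\le\;3Ke^{-2(\alpha-\eps)^2m}\qquad\text{for every integer }m\ge1\ .
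\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:con}.
\end{proof}

The lemma enters the bandit analysis through one immediate consequence:
\begin{equation}\label{eq:sep}
\min_iN_i(t)\ge L\quad\Longrightarrow\quad\hat\mu_{a^\star}(t)-\hat\mu_j(t)\ge\Delta_j>0\quad\text{for all }j\ne a^\star\ .
\end{equation}
Correctness follows from the tail of $L$, and the sample complexity from its second moment.

\begin{theorem}[$\delta$-PAC]\label{thm:PAC}
For every $\delta\in(0,1)$, G-CBAI is $\delta$-PAC provided that
\begin{equation}\label{eq:Tpac}
T\;\ge\;\frac{\log(3K/\delta)}{2(\alpha-\eps)^2}\ .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:PAC}.
\end{proof}

\begin{theorem}[Sample complexity]\label{thm:SC}
Let $0<\eps<\alpha<1/2$ and $\beta>1$. Then $\E[\tau]<\infty$ for all $\delta$ and $T$. If $T/\log(1/\delta)\to c<\infty$ as $\delta\to0$, then
\begin{equation}\label{eq:main}
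\limsup_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}\;\le\;cK+\frac{4H}{(1-\eps)^2}\ .
\end{equation}
In particular, \eqref{eq:target} holds whenever $c\le6/\eps^2$. This includes the original choice \eqref{eq:Torig}, for which $c=2/\alpha^2<2/\eps^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:SC}.
\end{proof}

The coefficient of $H$ in \eqref{eq:main} is smaller by a factor $4\beta$ than the coefficient $16\beta/(1-\eps)^2$ in \cite[Appendix~D]{MTCD}. Next, we record parameters for which the two theorems apply together.

\begin{corollary}\label{cor:both}
Let $T$ be the least integer satisfying \eqref{eq:Tpac}, so that G-CBAI is $\delta$-PAC for every $\delta\in(0,1)$. If $\eps<3/8$ and $\alpha=4\eps/3$, then \eqref{eq:target} holds. If $3/8\le\eps<1/2$ and $\alpha=(1+2\eps)/4$, then the left side of \eqref{eq:target} is at most $8K/(1-2\eps)^2+16H$.
\end{corollary}
\begin{proof}
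Apply Theorem~\ref{thm:SC} with $c=9/(2\eps^2)$ and $c=8/(1-2\eps)^2$, respectively.
\end{proof}

For $\eps<1/6$ and $\alpha=3\eps$, the original choice \eqref{eq:Torig} itself satisfies \eqref{eq:Tpac} once $\delta\le(3K)^{-2}$. In that regime both guarantees hold with no change to~\cite{MTCD} other than the trimming level.

\section{Counterexamples}\label{sec:counter}

This section explains our departures from~\cite{MTCD} and is not used in the proofs of the results above. Here $U$ may be \emph{any} finite uncertainty, so the examples do not depend on the choice \eqref{eq:U}. For $z\ge u>U$, let $\nu(u,z)$ be the two-armed instance whose clean rewards are the constants $u$ and $-u$, replaced with probability $\eps$ by $-z$ and $z$, respectively. This instance is $\sigma$-sub-Gaussian, has an oblivious adversary, satisfies assumption~(i), and has $H=\sigma^2/(u-U)^2$.

\begin{proposition}\label{prop:counter}
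Let $0<\eps<1/2$.
\begin{itemize}
\item[(a)] If $\alpha<\eps$ and $T$ is given by \eqref{eq:Torig}, there is a $z$ for which G-CBAI has $\E[\tau]/\log(1/\delta)\to\infty$ on $\nu(u,z)$. For every larger $z$, its probability of returning the best arm tends to $0$.
\item[(b)] On $\nu(u,u)$, every family of $\delta$-PAC procedures satisfies
\[
\liminf_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}\;\ge\;\Big((1-2\eps)\log\frac{1-\eps}{\eps}\Big)^{-1}\ .
\]
For $\eps\ge0.46$ and large $u$, this contradicts \eqref{eq:target}.
\item[(c)] For fixed $\delta$ and any $T$ that does not depend on $K$, G-CBAI with the stopping rule \eqref{eq:stop} is not $\delta$-PAC when $K$ is large.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

Part~(a) rules out the level $\alpha=\eps/2$. The step that fails in \cite[Appendix~B]{MTCD} is the claim that all retained observations lie in a short interval around the mean. Its justification counts the clean observations outside the interval but not the corrupted ones. Parts~(b) and~(c) show that a condition such as \eqref{eq:Tpac} must become more demanding as $\eps\to1/2$ and as $K$ grows. Part~(b) also shows that the order $(1-2\eps)^{-2}$ in Corollary~\ref{cor:both} cannot be improved.

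\section{Conclusions}

We have derived the sample complexity and the correctness of G-CBAI from one random sample size with a geometric tail. The bound \eqref{eq:target} holds over the full range $0<\eps<1/2$ once the trimming level exceeds $\eps$, and it fails for trimming levels below $\eps$. It is compatible with the $\delta$-PAC guarantee for $\eps<3/8$ and incompatible with it for $\eps\ge0.46$; we have not located the threshold in between. The lower bound and the successive elimination algorithm of~\cite{MTCD} are separate results, which we neither use nor reprove.

\appendix

\section{Proof of Lemma~\ref{lem:con}}\label{app:con}

We use two classical facts. Hoeffding's lemma~\cite{Hoeffding} states that $\E[e^{\lambda(D-\E D)}]\le e^{\lambda^2/8}$ for a random variable $D\in[0,1]$. Ville's inequality~\cite{Ville} states that a nonnegative supermartingale started at $1$ ever reaches the level $x>0$ with probability at most $1/x$.

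Fix an arm and drop its index. The trimmed mean commutes with shifts and scalings, so we may assume that $\mu=0$ and $\sigma=1$. Put $\gamma\triangleq\alpha-\eps$ and $M\triangleq2\sqrt{\log(1/\alpha)}$. Sub-Gaussianity gives $\P(\pm X_s<-M)\le e^{-M^2/2}=\alpha^2$. Consider the three random walks with increments
\[
\xi^0_s\triangleq4\gamma(D_s-\alpha)\ ,\qquad\xi^\pm_s\triangleq2\alpha\big(\max\{\pm X_s,-M\}-3\alpha\big)\ .
\]
Hoeffding's lemma gives $\E[e^{\xi^0_s}]\le e^{-4\gamma^2+2\gamma^2}=e^{-2\gamma^2}$. Since $e^{2\alpha\max\{x,-M\}}\le e^{2\alpha x}+\mathbf 1\{x<-M\}$, we also have
\[
\E\big[e^{\xi^\pm_s}\big]\;\le\;(e^{2\alpha^2}+\alpha^2)\,e^{-6\alpha^2}\;\le\;e^{-3\alpha^2}\;\le\;e^{-2\gamma^2}\ .
\]
Hence, for each of the three walks $S_n=\xi_1+\dots+\xi_n$, the process $e^{S_n+2\gamma^2n}$ is a supermartingale, and Ville's inequality yields
\[
\P(S_n>0\text{ for some }n\ge m)\;\le\;e^{-2\gamma^2m}\ .
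\]
Let $L$ be the least positive integer such that all $3K$ walks, three for each arm, are nonpositive at every $n\ge L$. A union bound gives the claimed tail.

Now let $n\ge L$ and $k=\lfloor\alpha n\rfloor$. Write $X_{(j)}$ and $Y_{(j)}$ for the $j$-th smallest of the first $n$ clean and observed rewards. The walk with increments $\xi^0_s$ shows that at most $k$ of these rewards were replaced. So at least $j$ of the $j+k$ smallest clean rewards were observed, that is, $Y_{(j)}\le X_{(j+k)}$ for $j\le n-k$. Therefore
\[
\sum_{j=k+1}^{n-k}Y_{(j)}\;\le\;\sum_{j=2k+1}^{n}X_{(j)}\;\le\;\sum_{s=1}^n\max\{X_s,-M\}+2kM\;\le\;\alpha n(3+2M)\ .
\]
The second inequality holds because each of the $2k$ terms added to the sum is at least $-M$. The third uses the walk with increments $\xi^+_s$. Dividing by $n-2k\ge(1-2\alpha)n$ shows that the trimmed mean is at most $U$. The same argument for $-X$ and $-Y$, using $\xi^-_s$, shows that it is at least $-U$.\qed

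\section{Proof of Theorem~\ref{thm:PAC}}\label{app:PAC}

The time $\tau$ is almost surely finite by Theorem~\ref{thm:SC}, and every arm has at least $T$ pulls at that time. By \eqref{eq:sep}, $\hat a_\tau=a^\star$ unless $L>T$. By Lemma~\ref{lem:con} and \eqref{eq:Tpac}, $\P(L>T)\le\delta$.\qed

\section{Proof of Theorem~\ref{thm:SC}}\label{app:SC}

Fix a sample path with $L<\infty$ and an integer $t$ with $K\le t\le\tau$. We claim that every arm $i$ satisfies
\begin{equation}\label{eq:count}
N_i(t)\;\le\;1+T+\sqrt t+L^2+\frac{4H_i}{(1-\eps)^2}\,\ell(t)\ .
\end{equation}
Let round $s+1\le t$ be the last one up to $t$ in which $i$ is pulled, so that $N_i(t)=N_i(s)+1$. If this pull is forced, then $N_i(s)\le T+\sqrt t$. If $s<L^2$, then $N_i(s)<L^2$. In either case \eqref{eq:count} holds.

In the remaining case the pull is an exploitation step with $s\ge L^2$, so all counts at time $s$ exceed both $T$ and $\sqrt s\ge L$. The first fact gives $KT\le s<\tau$, and hence $B_s>0$. The second allows us to use \eqref{eq:sep}, so $\hat a_s=a^\star$ and $i$ is the arm of larger width in $\{a^\star,j_s\}$. Since $\Delta_{a^\star}<\Delta_{b^\star}\le\Delta_{j_s}$, we obtain
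\[
\max\{\Delta_i,\Delta_{b^\star}\}\;\le\;\Delta_{j_s}\;\le\;\hat\mu_{a^\star}(s)-\hat\mu_{j_s}(s)\;<\;r_{a^\star}(s)+r_{j_s}(s)\;\le\;2r_i(s)\ .
\]
By \eqref{eq:width}, this says that $N_i(s)<4H_i\ell(s)/(1-\eps)^2$. As $\ell(s)\le\ell(t)$, the claim follows.

Put $h\triangleq4H/(1-\eps)^2$. Summing \eqref{eq:count} over the arms gives
\[
t\;\le\;KT+h\log\frac1\delta+KL^2+\Big[K+K\sqrt t+h\log\big((K-1)Ct^\beta\big)\Big]\ .
\]
The bracket is a deterministic function of $t$ that does not involve $\delta$ and is $o(t)$. For any $\eta\in(0,1)$ it is therefore at most $\eta t+b_\eta$, where the constant $b_\eta$ does not depend on $t$ or $\delta$. This bounds all the integers $t\le\tau$ uniformly. Thus $\tau$ is finite, and we may take $t=\tau$:
\[
(1-\eta)\,\tau\;\le\;KT+h\log\frac1\delta+KL^2+b_\eta\qquad\text{almost surely.}
\]
By Lemma~\ref{lem:con}, $\E[L^2]$ is finite and does not depend on $\delta$. Taking expectations shows that $\E[\tau]<\infty$. Dividing by $\log(1/\delta)$, and letting first $\delta\to0$ and then $\eta\to0$, proves \eqref{eq:main}. Finally, $h\le16H$, so for $c\le6/\eps^2$ we have
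\[
cK+h\;\le\;\frac34\cdot\frac{8K}{\eps^2}+\frac14\cdot64H\;\le\;\max\Big\{\frac{8K}{\eps^2},\;64\beta H\Big\}\ ,
\]
which is \eqref{eq:target}.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

(a) By the strong law of large numbers for the coins, as the numbers of pulls grow the trimmed means of the two arms converge almost surely to $\theta$ and $-\theta$, where
\[
\theta\;=\;\frac{(1-\eps-\alpha)u-(\eps-\alpha)z}{1-2\alpha}\ .
\]
Choose $z=(1-\eps-\alpha)u/(\eps-\alpha)>u$, so that $\theta=0$. At any time $t$ with $B_t\le0$, both widths are at most $|\hat\mu_1(t)-\hat\mu_2(t)|$, and hence
\[
\min_iN_i(t)\cdot|\hat\mu_1(t)-\hat\mu_2(t)|^2\;\ge\;2\sigma^2\log(1/\delta)\ .
\]
The estimates lie in $[-z,z]$, so at such times both counts tend to infinity as $\delta\to0$. The difference of the estimates then tends to $0$, and the same inequality forces $\tau/\log(1/\delta)\to\infty$ almost surely. Fatou's lemma gives the first claim. For larger $z$ we have $\theta<0$. Since $T\to\infty$, with probability tending to $1$ arm~2 has the larger estimate at every $t\ge KT$.

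\medskip
\noindent(b) Let $d(p,q)$ be the relative entropy between Bernoulli laws with means $p$ and $q$. We use \cite[Lemma~1]{KCG}: if two bandits have mutually absolutely continuous observation laws $\nu_i,\nu_i'$ for each arm, $\tau$ is an almost surely finite stopping time, and $A$ is an event determined by the history up to $\tau$, then
\[
\sum_i\E_\nu[N_i(\tau)]\,\mathrm{KL}(\nu_i,\nu'_i)\;\ge\;d\big(\P_\nu(A),\P_{\nu'}(A)\big)\ .
\]
Take $\nu=\nu(u,u)$, let $\nu'$ be $\nu$ with the arms exchanged, and let $A=\{\hat a_\tau=1\}$. Both divergences on the left equal $d(\eps,1-\eps)=(1-2\eps)\log\frac{1-\eps}{\eps}$. For $\delta<1/2$, the right side is at least $d(1-\delta,\delta)\sim\log(1/\delta)$. This proves the lower bound. At $\eps=0.46$ the bound exceeds $77$, while $8K/\eps^2=16/\eps^2<76$. The former increases with $\eps$ and the latter decreases. Finally, $64\beta H\to0$ as $u\to\infty$.

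\medskip
\noindent(c) Give arm~1 the clean reward $u>U$, replaced by $-u$ with probability $\eps$. Give each arm $i\ge2$ the clean reward $-u$, replaced by $iz$ with probability $\eps$, all coins being independent. With probability $1-(1-\eps^T)^{K-1}$, some arm $i\ge2$ has its first $T$ rewards all replaced. If $z$ is large enough in terms of $K$ and $\delta$, then on this event $B_K\le0$, so $\tau=KT$, and $\hat\mu_i(\tau)=iz>u\ge\hat\mu_1(\tau)$. The error probability therefore tends to $1$ as $K\to\infty$.\qed

\end{document}
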